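# Discretization Drift in Two-Player Games at Large Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified differential equations describe how gradient updates in a two-player game depart from the continuous dynamics of the game. Their error bounds require both learning rates to be small. We remove this requirement, for simultaneous and for alternating updates, by expanding in the length of the step. The attainable accuracy is then set by the angle $\omega$ through which one linearized update rotates. If $(p+1)\omega<2\pi$, we construct an autonomous equation whose error over a step $u$ is $O(\|u\|^{p+1})$, with dimension-free constants. The threshold $2\pi$ cannot be raised, even if arbitrary continuous flows are allowed. For analytic games we obtain exponential estimates, which extend Neishtadt's theorem to updates far from the identity. In two-timescale training, one small learning rate suffices for accuracy beyond all orders.

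## 1 Introduction

Adversarial training is carried out in discrete steps, but much of its theory concerns differential equations. Rosca et al. (2021) call the gap between the two *discretization drift* (DD). Their Theorems 3.1 and 3.2 give modified equations that match one simultaneous or alternating update to $O(h^3)$, where $h$ is the scale of the learning rates.

Higher powers of $h$, and errors of size $e^{-c/h}$, are available from general backward error analysis. These bounds treat the update as a small perturbation of the identity. That description fails when either player's learning rate is comparable to its inverse curvature. The steps themselves can still be short, for example near a set of equilibria or when a fast player tracks a slow one. We determine the order to which a flow can follow the updates in this regime.

**Contributions:** Theorem 3.1 gives modified equations whose error is a power of the step length, without assuming small learning rates. Theorem 3.2 shows that the range of powers is optimal. Theorem 3.3 gives exponential estimates for analytic games. We use these results to:

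- Recover the $O(h^3)$ bound and its higher order and exponential versions (Section 3).
- Obtain exact linear stability predictions and bounds uniform in time (Section 4).
- Show that the interaction between the players is what limits the order (Sections 5 and 6).
- Obtain an error $e^{-c/\sqrt{\lambda h}}$ when only the second player's rate $\lambda h$ is small (Section 7).

## 2 Background

**Backward error analysis:** Given a map $\Phi=\mathrm{id}+u$, one looks for a vector field whose time-one map is close to $\Phi$. For analytic maps near the identity, Neishtadt (1984) obtained an exponentially small error. In the explicit version of Gelfreich and Vieiro (2024; 2026), if $\|u\|_\infty\le\epsilon$ on a complex $\delta$-neighborhood of the domain and $\epsilon/\delta\le1/(6e)$, the error is at most
$$3\epsilon\exp\big(-\delta/(6e\epsilon)\big).\tag{1}$$
Cauchy's estimate gives $\delta/\epsilon\le1/\|D\Phi-I\|$. So for a fixed Jacobian other than $I$, the bound (1) is at least a fixed multiple of the step, however short the step is.

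**The principal flow:** Rosca et al. (2023) sum the terms of the gradient descent drift that contain only the gradient and the Hessian. The resulting *principal flow* is exact for quadratic losses. Rosca (2023, Section 4.8) extends it to simultaneous updates in games. Rosca et al. (2023) leave error bounds for general losses to future work. This flow is the first member of the family constructed below.

## 3 Drift at large learning rates

Let $x=(\phi,\theta)\in\mathbb R^d$ collect the parameters of the two players. Their update functions are $f$ and $g$, and their learning rates are $\alpha h$ and $\lambda h$. One round of *simultaneous* updates is
$$\Phi(\phi,\theta)=\big(\phi+\alpha hf(\phi,\theta),\ \theta+\lambda hg(\phi,\theta)\big).$$
For *alternating* updates, $\Phi$ consists of $m$ steps $\phi\leftarrow\phi+\frac{\alpha h}{m}f(\phi,\theta)$ followed by $k$ steps $\theta\leftarrow\theta+\frac{\lambda h}{k}g(\phi,\theta)$. In both cases we write
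$$u(x)=\Phi(x)-x,\qquad A(x)=D\Phi(x).$$
One round takes one unit of time, vectors are columns, and norms are Euclidean. Theorems 3.1 and 3.3 hold for any map $\Phi$ satisfying their hypotheses, so they cover both schemes at once.

### 3.1 The rotation of an update

**Definition 3.1.** Let $\kappa\ge1$ and $0\le\omega<\pi$. A real matrix $A$ is *$(\kappa,\omega)$-admissible* if it has no eigenvalue in $(-\infty,0]$ and
$$\|A^{t+is}\|\le\kappa e^{\omega|s|}\qquad(-1\le t\le1,\ s\in\mathbb R).$$
Powers are defined by the principal logarithm. We call $\omega$ the *rotation bound*.

Conjugating $A$ multiplies $\kappa$ by at most a condition number and leaves $\omega$ unchanged. Two further criteria will be enough for our applications.

**Lemma 3.1.**

(a) *Let $A=S+N$, with $S\succeq\gamma I$ symmetric, $\gamma>0$, and $N$ antisymmetric. Then $A$ is admissible with $\omega=\arctan(\|N\|/\gamma)$ and $\kappa=\exp(\|A-I\|/\min\{1,\gamma\})$.*

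(b) *A compact set of real matrices whose eigenvalues are all nonzero, with arguments in $(-\omega,\omega)$, is $(\kappa,\omega)$-admissible for a common $\kappa$.*

### 3.2 DD for smooth games

Our modified equations have the form
$$\dot{\tilde x}=X_p(\tilde x),\qquad X_p(x)=\sum_{j=1}^pP_j(x)[u(x)^j].\tag{2}$$
Here $P_j(x)$ is a symmetric $j$-linear map, and $[u^j]$ denotes evaluation at $j$ copies of $u$. The first coefficient is
$$P_1=\psi(A),\qquad\psi(z)=\frac{\log z}{z-1}=\int_0^1\frac{dt}{1-t+tz}.\tag{3}$$
The others are given by the recursion (A.7). Each $P_j(x)$ depends only on $D\Phi(x),\dots,D^j\Phi(x)$, and not on $p$.

**Theorem 3.1.** *Let $U\subset\mathbb R^d$ be open, $p\ge1$ and $\Phi\in C^{p+1}(U)$. Suppose that throughout $U$ the Jacobian is $(\kappa,\omega)$-admissible and*
$$\|D^j\Phi\|\le Mr^{2-j}\quad(2\le j\le p+1),\qquad\text{where }Mr\le1.$$
*If $(p+1)\omega<2\pi$, then $X_p$ is a well-defined $C^1$ vector field on $U$. There is $C=C(p,\kappa,\omega)$ such that the solution of (2) from $x$ exists on $[0,1]$ and satisfies*
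$$\|\tilde x(1)-\Phi(x)\|\le CMr^{1-p}\,\|u(x)\|^{p+1}\tag{4}$$
*whenever $C\|u(x)\|\le\min\{r,\operatorname{dist}(x,\partial U)\}$.*

The condition $Mr\le1$ can always be met by decreasing $r$. The set $U$ need not contain an equilibrium. The Jacobian may vary by order one across $U$, and its eigenvalues may collide or cross $1$.

*Remark (small learning rates):* As $h\to0$ on a bounded region, $u$, $M$ and $A-I$ are $O(h)$, so (4) gives $O(h^{p+2})$. For $p=1$ this is $O(h^3)$, and
$$X_1=u-\tfrac12(Du)u+O(h^3).$$
For $\alpha=\lambda=1$, expanding $u$ and dividing by $h$ gives the two modified systems of Rosca et al. (2021). For unequal rates, they evaluate the two players at different times. Equation (2) uses a single clock, so its error bound can be iterated.

The restriction on $p$ is not an artifact of the form (2).

**Theorem 3.2.** *Fix $q\ge3$, any positive learning rates, and either update scheme, with $m=k=1$. There is a real analytic game near $0\in\mathbb R^2$ such that $u(0)=0$, the eigenvalues of $A(0)$ are $e^{\pm2\pi i/q}$, and no continuous local flow $\Gamma^t$ satisfies*
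$$\Gamma^1(x)-\Phi(x)=o(\|u(x)\|^{q-1})\qquad(x\to0).$$

By Lemma 3.1(b), this game is admissible near the origin for every $\omega\in(2\pi/q,\pi)$. Taking $q=\lfloor2\pi/\omega\rfloor+1$ here and $p=q-2$ in Theorem 3.1 gives the exact order.

**Corollary 3.1.** *Let $0<\omega<\pi$ with $2\pi/\omega\notin\mathbb Z$. The largest exponent $a$ such that every smooth game with rotation bound $\omega$ locally admits a flow with one-step error $O(\|u\|^a)$ is*
$$a=\lfloor2\pi/\omega\rfloor.$$

### 3.3 DD for analytic games

For analytic games we can control how the error depends on $p$, and then optimize $p$.

**Theorem 3.3.** *Let the Jacobian be $(\kappa,\omega)$-admissible on an open set $U\subset\mathbb R^d$. Suppose $\Phi$ extends holomorphically to the complex $r$-neighborhood of $U$, with $\|D^2\Phi\|\le M$ there. There are $C,c>0$, depending only on $\kappa$, with the following properties. If $p\omega\le3$, then*
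$$\|\tilde x(1)-\Phi(x)\|\le C\|u(x)\|\Big[C\big(Mp^2+p/r\big)\|u(x)\|\Big]^p\tag{5}$$
*whenever the bracket is at most $1$ and $C\|u(x)\|\le\operatorname{dist}(x,\partial U)$.*

*In particular, let $\epsilon>0$ satisfy $\sigma:=\omega+\sqrt{M\epsilon}+\epsilon/r\le c$, and take $p=\lfloor c/\sigma\rfloor$. At every point with $\|u(x)\|\le\epsilon$ that meets the distance condition,*
$$\|\tilde x(1)-\Phi(x)\|\le eC\,\|u(x)\|\exp\Big(-\frac{c}{\omega+\sqrt{M\epsilon}+\epsilon/r}\Big).\tag{6}$$

*Remark:* Suppose $\|u\|\le\epsilon\ll r$ on a complex $2r$-neighborhood. Cauchy's estimates and Lemma 3.1(a) give $\kappa=O(1)$, $\omega=O(\epsilon/r)$ and $M=O(\epsilon/r^2)$. Then (6) has the form (1), with different constants. Unlike (1), it continues to improve with $\omega$ and $\epsilon$ when $\|A-I\|$ stays of order one.

### 3.4 Outline of the proofs

**Step 1:** We replace the step $u(x)$ by a free vector $w$, keeping all derivatives of $\Phi$ fixed. This provides a small parameter even when $h$ is large.

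**Step 2:** We match the flow to the update in powers of $w$. At degree $n$ this requires inverting an operator built from $n+1$ powers of $A$. The inverse is an integral over imaginary time whose integrand is $O(e^{((n+1)\omega-2\pi)|s|})$. This is the source of the threshold.

**Step 3:** For analytic games, we recover $P_p$ from the logarithm of a composition operator on polynomials of degree at most $p$. In a suitable norm, this operator is a small relative perturbation of composition with $A$.

The lower bound is topological. At a resonance, an interpolating flow would have to cross sectors that a Lyapunov function prevents it from entering. Complete proofs are in the Supplementary Material.

## 4 Stability and long-time behavior

Truncating the drift in powers of $h$ can create spurious equilibria and shift stability boundaries. The equations (2) have the exact linearization, as the principal flow does.

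**Corollary 4.1.** *Assume the hypotheses of Theorem 3.1.*

(a) *At a fixed point $x^*$ of $\Phi$, $X_p(x^*)=0$ and $DX_p(x^*)=\log A(x^*)$. Thus all eigenvalues of $DX_p(x^*)$ have negative real part exactly when $A(x^*)$ has spectral radius below one. The field $X_1$ has no other zeros.*

(b) *Suppose $U=\mathbb R^d$ and $\Phi$ has Lipschitz constant $L<1$. Put $C'=CMr^{1-p}$. If $C\|u(x)\|\le r$ and $2C'\|u(x)\|^p\le1-L$, then*
$$\sup_{n\ge0}\|\tilde x(n)-\Phi^n(x)\|\le\frac{C'}{1-L}\|u(x)\|^{p+1}.$$

## 5 Weakly coupled and common-payoff games

From now on, $m=k=1$, $f=-\nabla_\phi L_1$ and $g=-\nabla_\theta L_2$. A player's own Hessian is symmetric, so by itself it produces no rotation. We allow it to be of order one relative to the learning rate: for some $0<\gamma\le1$ and at all points,
$$\alpha h\|\nabla^2_\phi L_1\|\le1-\gamma,\qquad\lambda h\|\nabla^2_\theta L_2\|\le1-\gamma.\tag{7}$$

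**Corollary 5.1.** *Assume (7), and suppose that $\alpha h\|\partial_\theta f\|$ and $\lambda h\|\partial_\phi g\|$ are everywhere at most $\chi\le\gamma/6$. Then both schemes are admissible with $\kappa=e^{2/\gamma}$ and $\omega=6\chi/\gamma$. Every order with $p+1<\pi\gamma/(3\chi)$ is therefore available.*

**Corollary 5.2.** *If $L_1=L_2=E$ and $\max\{\alpha,\lambda\}h\|\nabla^2E\|\le1-\gamma$, simultaneous updates have $\omega=0$. Every order is available, and for analytic $E$ the exponent in (6) is $-c/(\sqrt{M\epsilon}+\epsilon/r)$.*

## 6 Zero-sum games

Let $-L_1=L_2=E$, with $E$ smooth. Here the interaction is purely rotational, and the two schemes respond to it differently.

**Corollary 6.1.** *Assume (7) and $h\sqrt{\alpha\lambda}\,\|\nabla_\theta\nabla_\phi E\|\le s$ on $U$. Simultaneous updates are admissible with $\omega=\arctan(s/\gamma)<\pi/2$. Thus $p=3$, with local error $O(\|u\|^4)$, is available for every interaction strength.*

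**Corollary 6.2.** *Let $x^*$ be an equilibrium at which $\nabla_\phi^2E$ and $\nabla_\theta^2E$ vanish, as in the Dirac-GAN of Mescheder et al. (2018). Put $s=h\sqrt{\alpha\lambda}\,\|\nabla_\theta\nabla_\phi E(x^*)\|$. Near $x^*$, alternating updates are followed with error $O(\|u\|^{p+1})$ whenever*
$$s<2\sin\frac{\pi}{p+1}.$$

The first three thresholds are $2$, $\sqrt3$ and $\sqrt2$. The first is also the linear stability limit of alternating updates.

## 7 One small learning rate

In two-timescale training, the first player takes large steps relative to its curvature and stays near a best response, while the second moves slowly.

**Corollary 7.1.** *Let $f,g$ be real analytic on $\mathbb R^d$. Fix $a=\alpha h$ and $b>0$. Let $\mathcal K$ be a compact set on which $H=\nabla_\phi^2L_1$ is invertible and $aH\prec I$. There is $c>0$ such that, for either scheme and all sufficiently small $\lambda h$, one of the fields $X_p$ satisfies*
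$$\|\tilde x(1)-\Phi(x)\|\le e^{-c/\sqrt{\lambda h}}$$
*at every $x\in\mathcal K$ with $\|f(x)\|\le b\lambda h$.*

For comparison, take $f=-\phi$, $g=1$ and $\phi=\lambda h$. The modified system of Rosca et al. (2021) has error $|e^{-a-a^2/2}-(1-a)|\,\lambda h$, which is of the same order as the step.

## 8 Related work

| Result | Small quantity | One-step error |
|---|---|---|
| Rosca et al. (2021) | both learning rates | $O(h^3)$ |
| Higher order expansions (Lu, 2022) | both learning rates | $O(h^{p+2})$ |
| Gelfreich and Vieiro (2024; 2026) | distance to the identity on a complex domain | (1) |
| Principal flow | none, for quadratic losses | zero in that case |
| Theorem 3.1 | step length | (4), with optimal range of $p$ |
| Theorem 3.3 | step length and rotation | (6) |

**Backward error analysis:** Exponential estimates for numerical integrators are due to Benettin and Giorgilli (1994) and Hairer and Lubich (1997). Our final use of the Schwarz lemma follows Gelfreich and Vieiro (2024). Faou and Grébert (2011) construct modified energies for splitting methods with a fixed stiff linear part. They also sum the linear terms, and meet a step size restriction from the poles of $b/(e^b-1)$. The same poles produce our threshold, but here the Jacobian varies with position and need not be normal.

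**Embedding maps in flows:** Taking logarithms of jets at a fixed point goes back to Lewis (1939). Li, Llibre and Zhang (2002) embed smooth hyperbolic germs under a weak nonresonance condition, and Zhang (arXiv:1407.7949) shows that this condition cannot be dropped. Jelbart and Kuehn (2023) prove local formal embedding theorems for fast-slow maps. Our upper bounds give a single vector field on all of $U$, with uniform estimates and no assumption on fixed points or hyperbolicity. The map behind Theorem 3.2 is a classical resonant normal form (Arnold, 1988). We give a direct argument that it excludes approximation by any continuous flow.

**Operator methods:** Bounded imaginary powers and their resolvent formulas are standard tools (Prüss and Sohr, 1990). Lemma 3.1(a) is a variant of a bound of Kato (1962). The $L^2$ norm in Section A.3 adapts the transference method of Coifman and Weiss (1977).

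**Two-player games:** Balduzzi et al. (2018) use the antisymmetric part of the Jacobian to describe rotation in games. Lemma 3.1 and Corollary 3.1 connect that rotation to the accuracy of continuous models.

## 9 Discussion

Modified equations for two-player games remain accurate at large learning rates as long as the steps are short. Their best worst-case order is determined by the rotation per round.

The results have limits. We exclude Jacobians with eigenvalues in $(-\infty,0]$, which arise when a player overshoots. We do not treat stochastic gradients or nonsmooth activations. The games in Theorem 3.2 are general-sum, and Corollary 3.1 leaves out the angles with $2\pi/\omega\in\mathbb Z$. We have not optimized $c$ in (6), and we do not prove that the square root there is necessary.

# Supplementary Material

## A Proofs of the main theorems

**Notation:** We write $B=\log A$ and measure multilinear maps by the norms of their complexifications. Constants $C$ may change from line to line. We use three standard Fourier integrals:
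$$\frac1{1+e^b}=\frac12\int_{\mathbb R}\frac{e^{(-1/2+is)b}}{\cosh\pi s}\,ds,\qquad|\operatorname{Im}b|<\pi,\tag{A.1}$$
$$\frac b{e^b-1}=\frac\pi2\int_{\mathbb R}\frac{e^{(-1/2+is)b}}{\cosh^2\pi s}\,ds,\qquad|\operatorname{Im}b|<2\pi,\tag{A.2}$$
$$\frac{e^b}{1+e^b}=\frac12+\int_0^\infty\frac{\sin bt}{\sinh\pi t}\,dt,\qquad|\operatorname{Im}b|<\pi.\tag{A.3}$$
They converge locally uniformly, so they also hold for matrices with spectrum in the stated strips.

### A.1 Smooth games (Theorem 3.1)

Replacing $\Phi(y)$ by $\Phi(ry)/r$ reduces the theorem to $r=1$ and $M\le1$. In this subsection, constants depend only on $p,\kappa,\omega$.

Call a function on $U$ *$l$-bounded* if it is $C^l$ and its derivatives of orders $0,\dots,l$ have norm at most $C$. Call it *$l$-small* if these norms are at most $CM$. For functions that also depend on $t\in[0,1]$, the bounds must be uniform in $t$. A product of $l$-bounded factors is $l$-small if one factor is. By hypothesis, $D^bu$ is $(p+1-b)$-small for $2\le b\le p+1$.

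**Step 1: Bound the first coefficient.**

Applying (A.1) to $B+\log\tau$ gives $\|(I+\tau A)^{-1}\|\le C\tau^{-1/2}$ for $\tau>0$. Hence
$$\|((1-t)I+tA)^{-1}\|\le C/\sqrt{t(1-t)}.$$
If $t$ or $1-t$ is at most $1/(4\kappa)$, a Neumann series bounds the same inverse by $2\kappa$, because $\|A^{\pm1}\|\le\kappa$. So the inverse is bounded uniformly on $[0,1]$.

Differentiating (3) now shows that $P_1$ is $p$-bounded and that $DP_1$ is $(p-1)$-small. It follows that $B=(A-I)P_1$ and $A^t=e^{tB}$ are $p$-bounded.

**Step 2: Match powers of the step.**

For $x\in U$ and a free vector $w$, consider
$$\dot z=Y_x(z,w):=\sum_{j=1}^pP_j(x+z)\big[(w+u(x+z)-u(x))^j\big],\qquad z(0)=0.\tag{A.4}$$
For $w=u(x)$ this is (2), with $\tilde x=x+z$. We will choose the $P_j$ so that
$$\|z(1)-w\|\le CM\|w\|^{p+1}\quad\text{if}\quad C\|w\|\le\min\{1,\operatorname{dist}(x,\partial U)\}.\tag{A.5}$$
This implies (4).

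Expand $P_j(x+z)$ and $u(x+z)$ formally in $z$, and let $Y_{x,n}$ be the part of (A.4) of degree $n$ in $(z,w)$. Then $Y_{x,1}=Bz+P_1w$. For $2\le n\le p$:

- Each term of $Y_{x,n}$ is built from one factor $D^aP_j(x)$ with $a+j\le n$, and factors $D^bu(x)$ with $1\le b\le n$.
- In each term, either $a+j\ge2$ or some $b\ge2$.
- The coefficient $P_n$ occurs only in $P_n[(w+(A-I)z)^n]$.

Substitute $z=z_1+\dots+z_p$, with $z_n(t)$ homogeneous of degree $n$ in $w$ and $z_n(0)=0$. Degree one gives
$$z_1(t)=\int_0^tA^sP_1w\,ds,\qquad z_1(1)=w,\qquad w+(A-I)z_1(t)=A^tw.$$
Degree $n\ge2$ gives
$$\dot z_n=Bz_n+P_n[(A^tw)^n]+G_n(t)[w^n],\tag{A.6}$$
where the symmetric $n$-linear map $G_n(t)$ is determined by $u$, $P_1,\dots,P_{n-1}$ and $z_1,\dots,z_{n-1}$. By variation of constants, $z_n(1)=0$ is equivalent to
$$\mathcal T_nP_n=-\int_0^1A^{1-t}G_n(t)\,dt,\qquad\mathcal T_nP:=\int_0^1A^{1-t}P[A^t\cdot,\dots,A^t\cdot]\,dt.\tag{A.7}$$

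To invert $\mathcal T_n$, define $\mathcal L$ on symmetric $n$-linear maps by
$$e^{\zeta\mathcal L}P=A^{-\zeta}P[A^\zeta\cdot,\dots,A^\zeta\cdot].$$
Admissibility gives $\|e^{(t+is)\mathcal L}\|\le\kappa^{n+1}e^{(n+1)\omega|s|}$ for $|t|\le1$. In particular, the eigenvalues of $\mathcal L$ have imaginary parts of modulus at most $(n+1)\omega<2\pi$. Since $\mathcal T_nP=A\int_0^1e^{t\mathcal L}P\,dt$, formula (A.2) shows that $\mathcal T_n$ is invertible, with
$$\|\mathcal T_n^{-1}\|\le2\pi\kappa^{n+2}\int_{\mathbb R}e^{((n+1)\omega-2\pi)|s|}ds=\frac{4\pi\kappa^{n+2}}{2\pi-(n+1)\omega}.$$
The operator $\mathcal T_n$ is real and $p$-bounded. So is its inverse, by the formula for the derivative of an inverse.

We claim that $P_n$ and the coefficient of $z_n$ are $(p+1-n)$-small for $2\le n\le p$. Suppose this holds below $n$. Then $D^aP_j$ is $(p+1-j-a)$-small for $j<n$ and $2\le a+j\le n$. By the first two properties listed above, every term of $G_n$ is a product of $(p+1-n)$-bounded factors, at least one of which is small. So $G_n$ is $(p+1-n)$-small. Equations (A.7) and (A.6) give the same for $P_n$ and $z_n$.

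This completes the induction. It also shows that all derivatives used in the recursion exist, and that $X_p\in C^1$.

**Step 3: Bound the remainder.**

Expand each $P_j$ to order $p-j$ and $u$ to order $p$. By Taylor's theorem and Step 2,
$$\Big\|Y_x(z,w)-\sum_{n=1}^pY_{x,n}(z,w)\Big\|\le CM(\|z\|+\|w\|)^{p+1}$$
for $\|w\|\le1$ and $\|z\|<\min\{1,\operatorname{dist}(x,\partial U)\}$. On this set $Y_x$ is $C$-Lipschitz, and $Y_x(0,0)=0$.

For $w$ as in (A.5), Gronwall's inequality shows that the solution exists on $[0,1]$ with $\|z(t)\|\le C\|w\|$. The function $\bar z=z_1+\dots+z_p$ obeys the same bound. It solves (A.4) up to a defect $CM\|w\|^{p+1}$, because the terms of degree at most $p$ cancel and every remaining term has a small factor.

A second use of Gronwall's inequality gives $\|z(1)-\bar z(1)\|\le CM\|w\|^{p+1}$. Since $\bar z(1)=w$, this proves (A.5). $\square$

### A.2 The lower bound (Theorem 3.2)

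**Step 1: Construct the game.**

Put $\nu=e^{2\pi i/q}$ and $s=2\sin(\pi/q)$. The matrix
$$\begin{pmatrix}1&s\\-s&1-s^2\end{pmatrix}$$
has eigenvalues $\nu$ and $\bar\nu$. Choose a real-linear coordinate $\zeta\in\mathbb C$ on the $(\phi,\theta)$-plane in which it acts as multiplication by $\nu$. Define
$$\Phi(\zeta)=\nu\,(\zeta+\bar\zeta^{\,q-1}).$$

Write $u=(u_\phi,u_\theta)$ and set $f=u_\phi/(\alpha h)$. For simultaneous updates, set $g=u_\theta/(\lambda h)$. For alternating updates, the half step $(\phi,\theta)\mapsto(\phi+u_\phi,\theta)$ is a local analytic diffeomorphism, so we can define $g$ by
$$g(\phi+u_\phi(\phi,\theta),\theta)=u_\theta(\phi,\theta)/(\lambda h).$$
In both cases one round equals $\Phi$. Each player has one parameter, so integrating $f$ and $g$ gives losses. Also $\|u\|$ is comparable to $|\zeta|$ near $0$.

**Step 2: Find an increasing function.**

Suppose that a continuous local flow satisfies $\Gamma^1=\Phi+o(|\zeta|^{q-1})$. Then $0$ is an isolated fixed point of $\Gamma^1$. Its orbit is connected and consists of fixed points of $\Gamma^1$, so $\Gamma^t(0)=0$ for all $t$. Hence the flow is defined near $0$ for $|t|\le q+1$, and no other orbit meets $0$.

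The map $\zeta\mapsto\zeta+\bar\zeta^{\,q-1}$ commutes with multiplication by $\nu$. Therefore
$$\Gamma^q(\zeta)=\zeta+q\bar\zeta^{\,q-1}+o(|\zeta|^{q-1}).$$
For $W(\zeta)=\operatorname{Re}\zeta^q$, this gives $W(\Gamma^q\zeta)-W(\zeta)=(q^2+o(1))|\zeta|^{2q-2}$.

Let $\mathcal I(\zeta)=\{\Gamma^t\zeta:0\le t\le1\}$. Along this arc the argument changes by $2\pi/q+o(1)$ modulo $2\pi$. So for small $\zeta\ne0$, $q$ times the argument covers an interval longer than $4\pi/3$. We can thus choose $\rho_0>0$ such that, for $0<|\zeta|\le\rho_0$:

(i) $W(\Gamma^q\zeta)\ge W(\zeta)+|\zeta|^{2q-2}$ and $|\Gamma^q\zeta|\le2|\zeta|$.

(ii) Some $\zeta'\in\mathcal I(\zeta)$ has $W(\zeta')\le-\frac12|\zeta'|^q$.

**Step 3: Derive a contradiction.**

Choose $\rho_1>0$ so that the arcs starting in $|\zeta|\le2\rho_1$ stay in $|\zeta|\le\rho_0$. By compactness, the arcs starting in $\rho_1\le|\zeta|\le2\rho_1$ stay at some distance $\rho_2>0$ from the origin. Choose a real $\zeta_0\in(0,\rho_1)$ so small that $W>-\rho_2^q/2$ on $\mathcal I(\zeta_0)$.

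Let $\zeta_{n+1}=\Gamma^q\zeta_n$. As long as $|\zeta_n|<\rho_1$, property (i) gives $|\zeta_n|^q\ge W(\zeta_n)\ge\zeta_0^q$. So $W$ increases by at least $\zeta_0^{2q-2}$ at each step. There is therefore a first $n$ with $|\zeta_n|\ge\rho_1$, and then $|\zeta_n|\le2\rho_1$.

For $j<n$, the map $\Gamma^q$ sends $\mathcal I(\zeta_j)$ onto $\mathcal I(\zeta_{j+1})$ and increases $W$. Hence $W>-\rho_2^q/2$ on $\mathcal I(\zeta_n)$. This contradicts (ii). $\square$

### A.3 Analytic games (Theorem 3.3)

In this subsection, constants depend only on $\kappa$. The condition $p\omega\le3$ implies $(p+1)\omega<2\pi$, so $P_1,\dots,P_p$ are defined and smooth on $U$. Fix $x\in U$ and write $A=A(x)$. For a small $\beta=\beta(\kappa)$ chosen below, put
$$\rho_p=\frac{\beta}{Mp+1/r},\qquad\epsilon_p=\frac{\beta\rho_p}{p}=\frac{\beta^2}{Mp^2+p/r}.$$

**Lemma A.1.** *There is a holomorphic function on the complex ball $\|y-x\|<\rho_p$ that agrees with $P_p$ at points of $U$ and satisfies*
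$$\|P_p(y)[w^p]\|\le C_1^p\,\epsilon_p^{1-p}\|w\|^p\qquad(w\in\mathbb C^d).$$

Steps 1 to 3 prove the lemma, and Step 4 deduces the theorem.

**Step 1: Express the coefficient through a logarithm.**

Let $\mathcal P$ be the space of complex polynomials in $\xi=(z,w)\in\mathbb C^{2d}$ of degree at most $p$ without constant term. For complex $y$ near $x$, put
$$\Psi_y(z,w)=\big(\Phi(y+z)-\Phi(y)+w,\ w\big).$$
For $F\in\mathcal P$, let $K_yF$ be the Taylor polynomial of degree $p$ of $F\circ\Psi_y$ at $0$. The operator $K_y$ depends holomorphically on $y$.

Suppose $y\in U$. With $w'=w+u(y+z)-u(y)$, we have $Y_y(z+z',w)=Y_{y+z}(z',w')$. Apply (A.5) locally, at the base point $y+z$. It shows that the time-one map of the field $(Y_y,0)$ sends $(z,w)$ to
$$(z+w',w)+O(\|\xi\|^{p+1})=\Psi_y(\xi)+O(\|\xi\|^{p+1}).$$
Only the order of vanishing is used here. It gives $K_y=e^{\Lambda_y}$, where $\Lambda_y$ is differentiation along $(Y_y,0)$, truncated to $\mathcal P$.

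The operator $\Lambda_y$ is block triangular with respect to degree. Its eigenvalues are sums of at most $p$ numbers, each either zero or an eigenvalue of $\log A(y)$. Their imaginary parts have modulus at most $p\omega<\pi$, so $\Lambda_y$ is the principal logarithm of $K_y$. For every linear function $\ell$ of $z$, we obtain
$$\ell\big(P_p(y)[w^p]\big)=\text{the part of degree }p\text{ of }\big((\log K_y)\ell\big)(0,w).\tag{A.8}$$

**Step 2: Bound the resolvent of the linear part.**

Define $|z|_*=\sup_{s\in\mathbb R}e^{-\omega|s|}\|A^{is}z\|$. Then
$$\|z\|\le|z|_*\le\kappa\|z\|,\qquad|A^{is}z|_*\le e^{\omega|s|}|z|_*,\qquad|A^{\pm1}z|_*\le\kappa|z|_*.$$
Put $|\xi|=\max\{|z|_*/\rho_p,\|w\|/\epsilon_p\}$, $T_s\xi=(A^{is}z,w)$ and $J=[-\frac12,\frac12]$. For $F\in\mathcal P$ with homogeneous parts $F_j$, set
$$\|F\|_{\mathcal P}=\sum_{j=1}^p\ \sup_{|\xi|\le1}\Big(\int_J|F_j(T_s\xi)|^2ds\Big)^{1/2}.$$
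To bound an operator in this norm, it suffices to test it on homogeneous polynomials.

Let $KF(z,w)=F(Az,w)$. Then $\|K^{\pm1}\|\le\kappa^p$. The eigenvalues of $K$ have arguments in $[-3,3]$, and $K^{is}F=F\circ T_s$. We claim that $E_\tau=K(\tau+K)^{-1}$ satisfies
$$\|E_\tau\|\le C_0\qquad(\tau\ge0)\tag{A.9}$$
for an absolute constant $C_0\ge1$.

The case $\tau=0$ is trivial. Let $\tau>0$, let $F$ be homogeneous with $\|F\|_{\mathcal P}=1$, and let $|\xi|\le1$. Put $\eta(s)=F(T_s\xi)$. Since $|T_n\xi|\le e^{\omega|n|}$, we have $\|\eta\|_{L^2(n+J)}\le e^{3|n|}$ for $n\in\mathbb Z$. By (A.3),
$$(E_\tau F)(T_s\xi)=\frac{\eta(s)}2+\int_0^\infty\frac{\tau^{-it}\eta(s+t)-\tau^{it}\eta(s-t)}{2i\sinh\pi t}\,dt.$$

Split $\eta$ into its restrictions to $[-\frac32,\frac32]$ and to the intervals $n+J$ with $|n|\ge2$. On $L^2(\mathbb R)$, the right side is the Fourier multiplier $b\mapsto e^b/(\tau+e^b)$, which has norm at most one. So the first piece contributes at most $3e^3$ in $L^2(J)$.

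For $s\in J$, the piece on $n+J$ involves only $t\ge|n|-1$. It contributes at most $e^{3|n|}/\sinh(\pi(|n|-1))$. These bounds are summable because $3<\pi$, which proves (A.9).

Since $(1+\tau)(\tau+K)^{-1}=K^{-1}E_\tau+I-E_\tau$, we also have
$$\|(\tau+K)^{-1}\|\le\frac{3C_0\kappa^p}{1+\tau}.\tag{A.10}$$

**Step 3: Add the nonlinear part.**

Let $y$ be complex with $\|y-x\|<\rho_p$, and set
$$R(\xi)=\big(A^{-1}(\Phi(y+z)-\Phi(y)-Az+w),\ 0\big).$$
Then $K_y=(I+\mathcal N)K$, where $\mathcal NF$ is the truncation of $F(\xi+R(\xi))-F(\xi)$.

Fix $|\xi|\le1$. For complex $s,\mu$ with $|s|\le1$ and $|\mu|\le2$, put
$$v(s,\mu)=T_{-s}R(\mu T_s\xi).$$
Here $\|A^{\pm is}\|\le\kappa e^3$, so $\Phi$ is evaluated within $C\rho_p\le C\beta r$ of $x$. For small $\beta$ these points lie in the ball of radius $r$. The bound on $D^2\Phi$ then gives
$$|v(s,\mu)|\le C(M\rho_p+\epsilon_p/\rho_p)\le C\beta/p=:\delta.$$
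As $v(s,0)=0$, Cauchy's estimates give
$$v=\sum_{a\ge1,\,n\ge0}v_{an}\mu^as^n,\qquad|v_{an}|\le2^{-a}\delta.$$

Let $F$ be homogeneous of degree $j$ with $\|F\|_{\mathcal P}=1$. Regard $\hat F(\xi)=(s\mapsto F(T_s\xi))$ as a polynomial with values in $L^2(J)$. Cauchy's formula on circles of radii $1/(j|v_1|),\dots,1/(j|v_l|)$ gives
$$\|D^l\hat F(\xi)[v_1,\dots,v_l]\|_{L^2(J)}\le(1+l/j)^jj^l\,|v_1|\cdots|v_l|\le(ej)^l\,|v_1|\cdots|v_l|.$$
By Taylor's formula and homogeneity,
$$F\big(\mu T_s\xi+R(\mu T_s\xi)\big)-F(\mu T_s\xi)=\sum_{l=1}^j\frac{\mu^{j-l}}{l!}\,D^l\hat F(\xi)[v(s,\mu)^l](s).$$

The coefficients of the powers of $\mu$ are the homogeneous parts of $F\circ(\mathrm{id}+R)-F$, evaluated at $T_s\xi$. Insert the series for $v$ and use $|s|\le\frac12$ on $J$. The bound on each resulting term is independent of $\xi$, and $\sum_{a\ge1,n\ge0}2^{-a-n}\delta=2\delta$. Therefore
$$\|\mathcal N\|\le\sum_{l\ge1}\frac{(2ep\delta)^l}{l!}=e^{2ep\delta}-1.$$
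Since $p\delta=C\beta$, we can fix $\beta=\beta(\kappa)\le1$ so that $\|\mathcal N\|\le1/(2C_0)$.

Now $\tau+K_y=(I+\mathcal NE_\tau)(\tau+K)$. By (A.9) and (A.10), it is invertible for all $\tau\ge0$, with inverse of norm at most $6C_0\kappa^p/(1+\tau)$. Consequently
$$\log K_y=(K_y-I)\int_0^\infty\frac{(\tau+K_y)^{-1}}{1+\tau}\,d\tau$$
is holomorphic in $y$ and has norm at most $C\kappa^{2p}$. Formula (A.8) defines the required extension of $P_p$.

A linear function $\ell(z)$ of Euclidean norm one has $\|\ell\|_{\mathcal P}\le C\rho_p$. Since $T_s$ fixes $(0,w)$, evaluation at $(0,w)$ is bounded by $\|\cdot\|_{\mathcal P}$ when $\|w\|\le\epsilon_p$. For such $w$,
$$\|P_p(y)[w^p]\|\le C\kappa^{2p}\rho_p=C\kappa^{2p}p\,\epsilon_p/\beta\le C_1^p\epsilon_p.$$
Homogeneity in $w$ completes the proof of Lemma A.1.

**Step 4: Estimate the error.**

Apply the lemma to each $j\le p$, noting that $\rho_j\ge\rho_p$ and $\epsilon_j\ge\epsilon_p$. For $\|y-x\|<\rho_p$ and $\|w\|\le\epsilon_p/(2C_1)$, it gives
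$$\sum_{j=1}^p\|P_j(y)[w^j]\|\le2C_1\|w\|.$$
On the same ball, $\|Du\|\le\kappa+1+M\rho_p\le\kappa+2$. So $Y_x$ is holomorphic, with $\|Y_x(z,w)\|\le C(\|z\|+\|w\|)$, for $\|z\|,\|w\|\le\epsilon_p/C$.

By Gronwall's inequality there is $C_2$ such that (A.4) has a solution on $[0,1]$ for all complex $w$ with $\|w\|\le\epsilon_p/C_2$. This solution is holomorphic in $w$, and $\|z(t)\|\le C\|w\|$.

By (A.5), $z(1)-w$ vanishes to order $p+1$ at $w=0$ along real directions. The Schwarz lemma on the complex line through a real $w$ gives
$$\|z(1)-w\|\le C\|w\|\,(C_2\|w\|/\epsilon_p)^p.$$
For $w=u(x)$, the distance condition keeps $x+z(t)$ in $U$, where it solves (2). This proves (5).

Finally, take $p=\lfloor c/\sigma\rfloor$. Then $p\ge1$, $p\omega\le c$, and the bracket in (5) is at most $C(c^2+c)$. Choose $c\le3$ so that this is at most $1/e$. Since $p>c/\sigma-1$, we obtain (6). $\square$

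## B Proofs of the lemma and the corollaries

### B.1 Admissibility (Lemma 3.1)

(a) For a matrix $Z$, write $\operatorname{Im}Z=(Z-Z^*)/2i$. The eigenvalues of $A$ have real part at least $\gamma$ and arguments in $[-\omega,\omega]$. So $Z=e^{i\omega}A$ has $\log Z=i\omega I+B$. Moreover,
$$\operatorname{Im}Z=S\sin\omega-iN\cos\omega\succeq0.$$
From $\log Z=\int_0^\infty\big((1+\tau)^{-1}I-(\tau+Z)^{-1}\big)d\tau$, we get
$$\operatorname{Im}\log Z=\int_0^\infty(\tau+Z)^{-1}(\operatorname{Im}Z)(\tau+Z^*)^{-1}d\tau\succeq0.$$
Thus $\operatorname{Im}B\succeq-\omega I$. As $B$ is real, the spectrum of $\operatorname{Im}B$ is symmetric about zero, so $\|\operatorname{Im}B\|\le\omega$.

Differentiating $\|e^{isB}z\|^2$ now gives $\|A^{is}\|\le e^{\omega|s|}$. By (3), $\|B\|\le\|A-I\|/\min\{1,\gamma\}$, so $\|A^t\|\le\kappa$ for $|t|\le1$.

(b) Choose one contour in the open sector $|\arg z|<\omega$ that encloses all the spectra. The resolvents are uniformly bounded on it, and $|z^{t+is}|\le Ce^{\omega|s|}$ there. Cauchy's formula gives the claim. $\square$

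### B.2 Stability (Corollary 4.1)

(a) Where $u=0$, we have $X_p=0$ and $DX_p=P_1(A-I)=\log A$. The matrix $P_1$ has inverse $\int_0^1A^tdt$, so $X_1$ and $u$ have the same zeros.

(b) We have $\|u(\Phi(y))\|\le L\|u(y)\|$, and $u$ is $2$-Lipschitz. Put $u_n=u(\tilde x(n))$. By (4) and induction,
$$\|u_{n+1}\|\le L\|u_n\|+2C'\|u_n\|^{p+1}\le\|u_n\|.$$
The errors $e_n=\|\tilde x(n)-\Phi^n(x)\|$ therefore satisfy $e_0=0$ and $e_{n+1}\le Le_n+C'\|u_0\|^{p+1}$. Summing the geometric series proves the bound. $\square$

### B.3 Classes of games (Corollaries 5.1, 5.2, 6.1 and 6.2)

Put $S_1=I+\alpha h\,\partial_\phi f$, $S_2=I+\lambda h\,\partial_\theta g$, $N_1=\alpha h\,\partial_\theta f$ and $N_2=\lambda h\,\partial_\phi g$. Then
$$A_{\rm sim}=\begin{pmatrix}S_1&N_1\\N_2&S_2\end{pmatrix},\qquad A_{\rm alt}=\begin{pmatrix}S_1&N_1\\N_2S_1&S_2+N_2N_1\end{pmatrix}.$$
In $A_{\rm alt}$, the derivatives of $g$ are evaluated after the first player has moved. Let $\Delta=\operatorname{diag}(\alpha hI,\lambda hI)$.

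**Corollary 5.1.** Both matrices are within $2\chi+\chi^2\le3\chi$ of the symmetric matrix $\operatorname{diag}(S_1,S_2)\succeq\gamma I$. Their symmetric parts are thus at least $\gamma I/2$, their antisymmetric parts have norm at most $3\chi$, and $\|A-I\|\le1$. Apply Lemma 3.1(a).

**Corollary 5.2.** The matrix $\Delta^{-1/2}A_{\rm sim}\Delta^{1/2}=I-\Delta^{1/2}\nabla^2E\,\Delta^{1/2}$ is symmetric, with spectrum in $[\gamma,2-\gamma]$. Apply Lemma 3.1(a) with $N=0$.

**Corollary 6.1.** The matrix $\Delta^{-1/2}A_{\rm sim}\Delta^{1/2}$ has symmetric part $\operatorname{diag}(S_1,S_2)\succeq\gamma I$. Its antisymmetric part has norm at most $s$. Apply Lemma 3.1(a), and note that $4\omega<2\pi$.

**Corollary 6.2.** At $x^*$, both $S_1$ and $S_2$ are identity matrices. Conjugate $A_{\rm alt}$ by $\Delta^{1/2}$ and take a singular value decomposition of the mixed Hessian. This splits the matrix into identity blocks and $2\times2$ blocks of determinant $1$ and trace $2-s_j^2$, with $0\le s_j\le s<2$. The eigenvalues of these blocks are $e^{\pm2i\arcsin(s_j/2)}$. Choose $\omega$ strictly between $2\arcsin(s/2)$ and $2\pi/(p+1)$. Lemma 3.1(b) and Theorem 3.1 then apply on a small neighborhood of $x^*$. $\square$

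### B.4 Two timescales (Corollary 7.1)

Let $U$ be a bounded open neighborhood of $\mathcal K$ on whose closure the assumptions on $H$ still hold. By compactness and analyticity, $r$ and $M$ can be chosen independently of $\lambda h\le1$. For both schemes, uniformly on $U$,
$$A=\begin{pmatrix}I-aH&a\,\partial_\theta f\\0&I\end{pmatrix}+O(\lambda h).$$
The matrix
$$G=\begin{pmatrix}I&H^{-1}\partial_\theta f\\0&I\end{pmatrix}$$
has bounded condition number, and $G^{-1}AG=\operatorname{diag}(I-aH,I)+O(\lambda h)$. Lemma 3.1(a) gives $\kappa=O(1)$ and $\omega=O(\lambda h)$.

At the points in question, $\|u\|\le\epsilon$, where $\epsilon$ is a fixed multiple of $\lambda h$. Hence $\sigma=O(\sqrt{\lambda h})$ in Theorem 3.3. For small $\lambda h$ the distance condition holds and the prefactor in (6) is at most one, which proves the claim. $\square$
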